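# The Knockoff Filter Itself Preserves Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private versions of the model-X knockoff filter first draw knockoffs and then project or perturb the result. We show that the knockoffs alone can supply the privacy. Regress the response on $p$ features and $m\ge p$ secret synthetic columns, using a smooth Lipschitz convex loss and any convex penalty. Subject to a test that may abstain, the coefficients and their debiased version can be published unchanged, with $(\epsilon,\delta)$-differential privacy for every data set.

In Gaussian-design linear models with $n$ nearly linear in $p$, the output equals that of the non-private knockoff Lasso with probability tending to one. For bounded noise, $\epsilon$ has order $\sqrt{(p/m)\log(1/\delta)}$, so the usual single knockoff copy already gives a dimension-free guarantee. For independent features we determine the leading constant by a matching attack.

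## 1 Introduction

### 1.1 Private Knockoff Inference

The knockoff filter controls the false discovery rate (FDR) by comparing each feature with a synthetic control (Barber and Candès, 2015; Candès et al., 2018). Private FDR control began with the noisy Benjamini–Hochberg procedure of Dwork, Su and Zhang (2021), and several private knockoff filters have followed.

Pournaderi and Xiang (2021) perturb the Gram matrix or the least squares estimate. Cai, Fan and Gao (2025) perturb the feature statistics and give signal conditions under which the loss of power vanishes. Their sensitivity analysis removes the randomness of the knockoffs by fixing its seed. Tao and Javanmard (2025) apply a Johnson–Lindenstrauss transform (JLT) to $[X\ \tilde X\ y]$ and use a debiased Lasso. With constant $\epsilon$ and a constant fraction of signals, their sufficient conditions require $n\gg p^3$.

In that last construction, one random matrix multiplies another, and neither is published. This suggests our question: *does the knockoff matrix already do the work of the JLT?*

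### 1.2 Added Randomness vs. Existing Randomness

Some algorithms are private because of randomness they already use. Examples include the JLT on well-conditioned data (Blocki et al., 2012, whose title we echo; Sheffet, 2017) and posterior sampling (Wang, Fienberg and Smola, 2015). Thakurta and Smith (2013) release the exact Lasso support when it is the same on all nearby data sets. Our output is a full coefficient vector, which changes with every record.

The closest mechanism to ours is objective perturbation, which adds a random linear term to the loss (Chaudhuri, Monteleoni and Sarwate, 2011; Kifer, Smith and Thakurta, 2012). Sakata and Tanzawa (2026) study its effect on the high-dimensional Lasso. From this literature we borrow the idea of offsetting a changed record by changing the randomness.

### 1.3 Knockoffs as a Random Projection

Let $G\in\mathbb R^{n\times m}$ be standard Gaussian, and let $(a,b)$ be the least squares coefficients of $y$ on $[X\ G]$. Then $a$ is the least squares fit after projecting the data orthogonally to $G$, which is a random projection. Moreover,
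$$a=\hat\theta_{\rm OLS}-(X^\top X)^{-1}X^\top Gb,$$
and $b$ depends only on the part of $G$ orthogonal to $X$. For fixed data, therefore,
$$a\mid b\ \sim\ \mathcal N\big(\hat\theta_{\rm OLS},\ \|b\|^2(X^\top X)^{-1}\big).$$
This is the form of noise that Brown et al. (2024) add deliberately in private least squares.

Its size is also right. With unit noise, $\|b\|\approx\sqrt{m/n}$, while a typical record moves $(X^\top X)^{1/2}\hat\theta_{\rm OLS}$ by about $\sqrt{p/n}$. These agree at $m=p$, the number of knockoffs.

With a penalty or a non-quadratic loss, $b$ depends on all of $G$ and the independence disappears. Handling this dependence is our main task.

### 1.4 Our Contribution and Overview

- We prove worst-case privacy of the unperturbed knockoff fit, for general convex penalties, smooth losses and smooth knockoff samplers (Theorem 2).
- For correlated Gaussian designs, we show that the private and non-private outputs coincide with high probability, whatever the signal strength (Theorem 3). To our knowledge, no earlier private knockoff filter has this property.
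- For independent features, we show that our leading constant is optimal. We also show that the coefficients lose all privacy when the penalty is large enough to exclude every knockoff (Theorem 4).

Section 2 fixes notation, Section 3 presents the method, and Section 4 treats the Lasso. Longer proofs are in the supplementary material.

## 2 Preliminary

**Notation.** For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices and linear maps, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\sigma_{\min}(A)=\min_{\|u\|=1}\|Au\|$. We take $\epsilon>0$ and $0<\delta\le 1/e$, and write
$$\gamma=\sqrt{m/n},\qquad L=\epsilon+\log(1/\delta).$$

### 2.1 FDR Control and Model-X Knockoffs

The data are $X\in\mathbb R^{n\times p}$, with rows $x_i$, and responses $y_i$. Knockoffs $\tilde X$ are independent of $y$ given $X$, and the law of $[X\ \tilde X]$ is invariant under swapping any features with their copies.

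We let $G\in\mathbb R^{n\times m}$ consist of $\tilde X$ followed by $m-p\ge0$ independent standard Gaussian columns. These optional columns are pseudo-variables in the sense of Wu, Boos and Stefanski (2007). The ordinary filter has $m=p$. Put $Z=[X\ G]$, with rows $z_i=(x_i,g_i)$.

Suppose swapping feature $j$ with its copy negates the statistic $W_j$ and leaves the others unchanged. The filter selects $\{j:W_j\ge\hat t\}$, where $\hat t$ is the smallest nonzero value $t=|W_k|$ with
$$\widehat{\rm FDP}(t)=\frac{1+|\{j:W_j\le-t\}|}{1\vee|\{j:W_j\ge t\}|}\le q,$$
and $\hat t=\infty$ if there is none. For i.i.d. records, its FDR is at most $q$ (Candès et al., 2018, Theorem 3.4). Power is the fraction of non-null features selected.

### 2.2 Differential Privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if
$$\mathbb P(\mathcal M(\mathcal D)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(\mathcal D')\in E)+\delta$$
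for all events $E$ and all data sets that differ by replacing one record. The data are fixed in this definition. Our mechanism draws $G$ internally and keeps it secret.

## 3 Methodology

### 3.1 Release Without Perturbation

Fix constants $K\ge2$ and $0<\eta\le1/10$, and a row bound $B$.

**Assumption 1.** Given the data, the rows $g_i$ are independent with densities $e^{-U_{x_i}}$. For $\|x\|\le B$, the function $U_x$ is $C^2$ on $\mathbb R^m$ and satisfies $\nabla^2U_x\preceq\kappa^{-2}I$. We write
$$\pi_0=\sup_{\|x\|\le B}\mathbb P\big(\|g\|>K\sqrt m/2\mid x\big).$$

This holds whenever the sampler has an independent additive $\mathcal N(0,\kappa^2I)$ component. In particular, it covers Gaussian knockoffs with nonsingular conditional covariance. Log-concavity is not required.

**Assumption 2.** The penalty $h:\mathbb R^{p+m}\to\mathbb R$ is convex. For every $y$, the loss $\ell(y,\cdot)$ is $C^3$, with $|\ell'|\le R$, $0\le\ell''\le1$ and $|\ell'''|\le K$, where $R\ge1$.

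Logistic and smoothed Huber losses qualify. We compute
$$\hat\theta=(a,b)\in\operatorname*{arg\,min}_{\theta\in\mathbb R^p\times\mathbb R^m}\ \sum_{i=1}^n\ell(y_i,z_i^\top\theta)+h(\theta).\tag{1}$$
Its residuals, curvatures and debiased version are
$$\psi_i=-\ell'(y_i,z_i^\top\hat\theta),\qquad D={\rm diag}\big(\ell''(y_i,z_i^\top\hat\theta)\big),\qquad \hat\theta^u=\hat\theta+\tfrac1nZ^\top\psi.$$
Given thresholds $w,\beta_0>0$, define the diagnostic
$$T=\min\left\{\frac{\sigma_{\min}([DZ\ \ \psi])}{w},\ \frac{\|b\|}{\beta_0},\ \frac{K\sqrt n}{\|[Z\ \ \psi]\|_2},\ \frac{K\gamma}{\|b\|},\ \frac{K\sqrt m}{\max_i\|g_i\|}\right\}.\tag{2}$$
Set $T=0$ if (1) has no unique minimizer. The first entry is the analogue of the singular value condition for the JLT. The second checks that the fit uses the synthetic columns. The others are crude size bounds.

Let $\Lambda$ be the distribution function of the density proportional to $e^{-2L|x-1/2|}$ on $[0,1]$.

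> **Algorithm 1**
> 1. Rescale any row with $\|x_i\|>B$ to have norm $B$.
> 2. Draw $G$ and solve (1).
> 3. With probability $\Lambda((T-1)/\eta)$, return $(\hat\theta,\hat\theta^u)$. Otherwise return $\perp$.

Step 3 is a form of propose-test-release (Dwork and Lei, 2009). It always releases when $T\ge1+\eta$, and it never alters a released value.

### 3.2 FDR Control

The analyst forms $W_j=|\hat\theta_j|-|\hat\theta_{j+p}|$, or any antisymmetric function of $(\hat\theta^u_j,\hat\theta^u_{j+p})$. This includes the non-private counterparts of all the statistics of Tao and Javanmard (2025). On receiving $\perp$, the analyst selects nothing.

**Theorem 1 (FDR control).** *Suppose the records are i.i.d., the knockoffs are valid, and $h$ is invariant under each swap $j\leftrightarrow j+p$. Then*
$${\rm FDR}\le q+\mathbb P(\max_i\|x_i\|>B).$$

*Proof.* Consider the ordinary filter based on (1), with $W=0$ when there is no unique minimizer. Conditionally on the extra columns, $W$ has the sign-flip property, so this filter has FDR at most $q$. Unless a row is rescaled, our selection is either the same set or empty. ∎

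### 3.3 Privacy

**Theorem 2 (Privacy).** *There is $c=c(K,\eta)>0$ with the following property. Let Assumptions 1 and 2 hold, with $K^{-1}\le\kappa\le K$, $B\le K\sqrt m$, $w\ge\sqrt n/K$ and $\beta_0\ge\gamma/K$. Suppose that*
$$\kappa w\beta_0\ \ge\ (1+5\eta)\,\frac{2RB\sqrt{2L}}{\epsilon}\tag{3}$$
*and*
$$\gamma\le c,\qquad R\gamma L\le c\epsilon,\qquad L\le c^2m,\qquad \pi_0e^L\le c\epsilon.\tag{4}$$
*Then Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

No model for the data is assumed, and the knockoffs need not be valid. Condition (3) has the form of the usual Gaussian calibration for a gradient of sensitivity $2RB$. The noise scale is replaced by $\kappa w\beta_0$, which the regression generates itself.

The proof, in Appendix A, gradually removes the weight of one record while moving $G$ so that the output stays fixed. It then bounds how much this motion distorts the law of $G$.

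**Remark 1.** Consider two neighboring data sets whose rows have norm at most $B$ and whose abstention probabilities are at most $\delta'$. Applying Theorem 2 to events not containing $\perp$ shows that the fit *without any test* satisfies the $(\epsilon,\delta+\delta')$ inequality for this pair.

## 4 Analysis of Privacy and Power for the Knockoff Lasso

In this section $p\to\infty$ and $\log n=o(p)$. "With high probability" means with probability tending to one.

**Assumption 3.** The rows $z_i$ are i.i.d. $\mathcal N(0,\Gamma)$, and the eigenvalues of $\Gamma$ lie in $[K_0^{-1},K_0]$ for a constant $K_0$. The response is $y=X\theta_0+\xi$, with $\xi$ independent of $Z$. Also $\|\xi\|^2/n\to1$ in probability, and $\|\xi\|_\infty\le R_0$ with high probability, where $R_0\ge1$ may grow.

Standard Gaussian noise is covered by $R_0=2\sqrt{\log n}$. No sparsity is assumed.

Take $h=n\lambda\|\cdot\|_1$, with $\lambda=\tau/\sqrt n$ for fixed $\tau\ge0$. Take $\ell(y,t)=\mathcal H(y-t)$, where $\mathcal H$ is even and equals $r^2/2$ for $|r|\le R_0+\eta$. Beyond that point, let $\mathcal H''$ decrease from 1 to 0 along a cubic with flat ends, over an interval of length $2\eta$. Then Assumption 2 holds with $R=R_0+2\eta$ and any $K\ge1/\eta$.

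The *ordinary knockoff Lasso* is the pair $(\hat\theta,\hat\theta^u)$ computed with the loss $(y-t)^2/2$. Finally, put
$$\rho(\tau)=\big\{\mathbb E(|N|-\tau)_+^2\big\}^{1/2},\qquad N\sim\mathcal N(0,1).$$

### 4.1 Agreement with the Non-Private Filter

**Theorem 3.** *There are constants $C_0,C_1$, depending only on $(K_0,\tau,\eta)$, and data-independent choices of $B,w,\beta_0,K$, such that the following holds. Suppose*
$$\frac{\epsilon}{\sqrt{2L}}\ge C_1R_0\sqrt{\frac pm},\qquad n\ge C_0\,m\max\Big\{1,\frac{R_0^2L^2}{\epsilon^2}\Big\},\qquad m\ge C_0L.\tag{5}$$
*Run Algorithm 1 with the Gaussian conditional sampler determined by $\Gamma$.*

1. *The algorithm is $(\epsilon,\delta)$-differentially private on all data sets.*
2. *Under Assumption 3, with high probability it rescales no row and releases the non-private fit (1).*
3. *If also $m\log n=o(n)$, then with high probability its output is exactly the ordinary knockoff Lasso.*

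*When $\Gamma=I$, one may take $C_1=2(1+21\eta)/\rho(\tau)$.*

The proof is in Appendix B. Any limiting power or FDR of the non-private filter with the same columns thus carries over unchanged. This includes weak signals, for which the power does not tend to one. For stronger signals we have the following, proved in Appendix C.

**Corollary 1.** *Under Assumption 3 and (5), suppose $\theta_0$ has $s_0\to\infty$ nonzero entries, each of magnitude at least $\theta_{\min}$. If $s_0\theta_{\min}^2n/m\to\infty$, then the filter with $W_j=|\hat\theta_j|-|\hat\theta_{j+p}|$ has power tending to one in probability, for every fixed $q\in(0,1)$.*

### 4.2 Sharpness

**Theorem 4.** *Let $\Gamma=I$ and $m^2=o(n)$, with $R_0$, $m/p$, $\epsilon$ and $\delta$ fixed. Suppose a mechanism returns the ordinary knockoff Lasso with high probability under every model satisfying Assumption 3.*

1. *If $\lambda=\tau/\sqrt n$ and the mechanism is $(\epsilon,\delta)$-differentially private for all large $p$, then*
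$$\delta\ge\Phi\Big(\frac{\mu_*}2-\frac\epsilon{\mu_*}\Big)-e^\epsilon\,\Phi\Big(-\frac{\mu_*}2-\frac\epsilon{\mu_*}\Big),\qquad \mu_*=\frac{2R_0}{\rho(\tau)}\sqrt{\frac pm},$$
*where $\Phi$ is the standard normal distribution function.*
2. *If $\lambda\ge3\sqrt{(\log m)/n}$, then the mechanism fails to be $(\epsilon,\delta)$-differentially private once $p$ is large.*

The proof is in Appendix D. The bound in part 1 is the privacy curve of a Gaussian shift of size $\mu_*$ (Balle and Wang, 2018). Since $\eta$ is arbitrary in Theorem 3, the best achievable privacy level in this regime is
$$\epsilon=(1+o(1))\,\frac{2R_0}{\rho(\tau)}\sqrt{\frac{2p}{m}\log\frac1\delta},$$
where first $p\to\infty$ and then $\delta\to0$. Privacy is thus governed by the size of the spurious coefficients that the Lasso assigns to the synthetic columns.

### 4.3 Examples

**Example 1.** Take $m=p$ and bounded noise. For fixed $\delta$ and $n\ge Cp$, the Huber knockoff filter is private with $\epsilon=O(1)$. For $\delta=p^{-2}$, we obtain $\epsilon=O(\log p)$ when $n\ge Cp$, and $\epsilon=O(\sqrt{\log p})$ when $n\ge Cp\log p$. Example 1 of Tao and Javanmard (2025), which has $n=p$, uses $\epsilon=p^{3/4}\sqrt{\log p}$.

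**Example 2.** Take Gaussian noise, $\epsilon=1$, $\delta=p^{-4}$, and $s_0=c_0p$ signals of magnitude $s_0^{-1/2}$. Condition (5) holds with $m\asymp p\log^2p$ and $n\asymp p\log^5p$. With high probability the output is the ordinary knockoff Lasso, and the power tends to one. Their Example 2 has the same $\epsilon,\delta,s_0$, with a bounded design, and uses $n=p^3\log^6p$.

**Remark 2 (Scope).** The JLT releases a reusable data set, whereas Algorithm 1 releases one fit with a penalty chosen in advance. Our guarantee assumes exact minimization, and it does not cover discrete knockoffs or $p>n$. We prove that abstention is rare only under Assumption 3, and we have not optimized $c$ or $C_0$. Noise-adding regression methods also attain nearly linear sample sizes (Brown et al., 2024). What is new here is that the non-private output itself is private.

# Supplementary Material

## A Proof of Theorem 2

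Rescaling acts row by row. We may therefore assume that all $\|x_i\|\le B$ and that the two data sets differ in row 1. In this appendix, $C$ and the constants in $\lesssim$ depend only on $(K,\eta)$, and $c$ is chosen last. Put
$$\mu=\frac{\epsilon}{2\sqrt{2L}},\qquad \nu=R\gamma+\frac{\mu}{\sqrt m}.$$
By (4),
$$\nu\le4c\mu/\sqrt L.\tag{6}$$

Fix one of the data sets and give row 1 a weight $\alpha\in[0,1]$. That is, multiply by $\alpha$ the first summand of (1), the quantities $\psi_1$ and $D_{11}$, and the first row of $Z$ in the third entry of (2). All objects are now functions of $\omega=(\alpha,G)$.

We write $\nabla$ for the Jacobian in $G$, using the Frobenius inner product on matrices. Let $\mathcal S(\omega,\theta)=Z^\top\psi(\omega,\theta)$ be the negative gradient of the weighted loss at $\theta$. The notation $\partial\mathcal S$ always means a directional derivative in $\omega$ *with $\theta$ held fixed* at $\hat\theta$.

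**Lemma 1.** *The function $T$ is continuous, and $\hat\theta$ is locally Lipschitz on $\{T>0\}$. At its points of differentiability, in every direction,*
$$\|\partial\hat\theta\|\le\|\partial\mathcal S\|\big/\lambda_{\min}(Z^\top DZ).$$

**Lemma 2.** *There is a field $\tilde V(\alpha,G)\in\mathbb R^{n\times m}$, bounded and Lipschitz in $G$, with the following properties almost everywhere. A dot denotes differentiation in the direction $(1,\tilde V)$, and $J=\nabla\tilde V$.*

1. *On $\{T>1\}$, the pair $(\hat\theta,\hat\theta^u)$ has derivative zero in this direction. On $\{1<T<2\}$, we have $|\dot T|\lesssim\nu$.*
2. *$\|\tilde V\|_F\le(1-\eta+Cc)\kappa\mu$.*
3. *$\|J\|_2\lesssim\nu$, $\ \|J\|_F\lesssim\mu$, and $|{\rm tr}\,J^2|\lesssim\nu\mu$.*

The next lemma is a finite-dimensional form of a standard change-of-measure argument from Malliavin calculus (Ramer, 1974; Üstünel and Zakai, 2000).

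**Lemma 3.** *Let a random vector have density $e^{-U}$, where $U$ is $C^2$ and $\nabla^2U\preceq\kappa^{-2}I$. For a bounded Lipschitz field $V$ with Jacobian $J$, put ${\rm Div}\,V=\langle\nabla U,V\rangle-{\rm tr}\,J$. If $|t|\|J\|_2\le1/2$ almost everywhere, then*
$$\log\mathbb Ee^{t\,{\rm Div}V}\le\frac{t^2}2\operatorname{ess\,sup}\Big\{\kappa^{-2}\|V\|^2+|{\rm tr}\,J^2|+2|t|\,\|J\|_2\|J\|_F^2\Big\}.$$
*Also, $\mathbb E\langle\nabla F,V\rangle=\mathbb E[F\,{\rm Div}\,V]$ for every bounded Lipschitz $F$.*

We now prove the theorem. Apply Lemma 3 with $U(G)=\sum_iU_{x_i}(g_i)$ and $t=\sqrt{2L}/\mu$. By (6), $t\nu\le6c$. For small $c$, Lemma 2 therefore gives
$$\log\mathbb Ee^{\pm t\,{\rm Div}\tilde V}\le\{(1-\eta)^2+Cc\}L\le(1-\eta)L.\tag{7}$$

Let $\varphi$ be a $[0,1]$-valued function of the output, Lipschitz on the released values. Define
$$\chi=\Lambda\Big(\frac{T-1}\eta\Big),\qquad F=\chi\,\varphi(\hat\theta,\hat\theta^u)+(1-\chi)\varphi(\perp),\qquad P(\alpha)=\mathbb EF(\alpha,G).$$
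The function $F$ is constant on $\{T\le1\}$. On $\{T>1/2\}$ it is locally Lipschitz with bounded derivatives, by Lemma 1 and (8) below. Hence it is Lipschitz, and for almost every $\alpha$,
$$P'(\alpha)=\mathbb E\dot F-\mathbb E[F\,{\rm Div}\,\tilde V].$$

Suppose $P(\alpha)\ge e^{-L}$. Apply Jensen's inequality under the probability measure with density $F/P$. Using $F\le1$ and (7), we obtain
$$\frac{|\mathbb E[F\,{\rm Div}\,\tilde V]|}{P}\le\frac{(1-\eta)L+\log(1/P)}t\le\Big(1-\frac\eta2\Big)\frac\epsilon2.$$

For the other term, direct calculation gives $\Lambda'\le2L\{\min(\Lambda,1-\Lambda)+e^{-L}\}$. In addition,
$$\min(\chi,1-\chi)\,|\varphi(\hat\theta,\hat\theta^u)-\varphi(\perp)|\le F.$$
Part 1 of Lemma 2 thus gives $|\dot F|\lesssim\nu L(F+e^{-L})$. By (6), $\mathbb E|\dot F|\le Cc\epsilon P$.

It follows that, for small $c$, the function $\log\max\{P(\alpha),e^{-L}\}$ changes by at most $(1-\eta/4)\epsilon/2$ over $[0,1]$. The same holds for the corresponding function $\bar P$ of the other data set.

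At $\alpha=0$, row 1 affects $F$ only through $\|g_1\|$ in the last entry of (2). It has no effect if $\|g_1\|\le K\sqrt m/2$. Hence $|P(0)-\bar P(0)|\le2\pi_0$, and the two truncated logarithms at $\alpha=0$ differ by at most $2\pi_0e^L\le\eta\epsilon/4$. Adding the three changes yields
$$P(1)\le e^\epsilon\max\{\bar P(1),e^{-L}\}\le e^\epsilon\bar P(1)+\delta.$$
Monotone approximation extends this to indicators of closed sets, and inner regularity extends it to all Borel sets. ∎

### A.1 Proof of Lemma 1

Suppose $T(\omega_0)>0$. Then $Z^\top DZ\succeq(DZ)^\top DZ\succ0$ at the minimizer. For $\omega$ near $\omega_0$, the objective is therefore uniformly strongly convex on a small ball around $\hat\theta(\omega_0)$. Its minimum over that ball is interior, so it is the unique global minimizer.

The vector $\mathcal S(\omega,\hat\theta(\omega))$ is a subgradient of $h$ at $\hat\theta(\omega)$. Monotonicity of subgradients gives
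$$\big\langle\mathcal S(\omega,\hat\theta(\omega))-\mathcal S(\omega',\hat\theta(\omega')),\ \hat\theta(\omega)-\hat\theta(\omega')\big\rangle\ge0.$$
Together with strong convexity, this proves the local Lipschitz property. Letting $\omega'\to\omega$ gives $(\partial\hat\theta)^\top Z^\top DZ\,\partial\hat\theta\le\langle\partial\mathcal S,\partial\hat\theta\rangle$, which proves the derivative bound. In particular, $\{T>0\}$ is open and $T$ is continuous there.

For continuity elsewhere, suppose $\omega_k\to\omega$ with $T(\omega_k)\ge t_0>0$. If the minimizers $\hat\theta_k$ are unbounded, pass to a subsequence with $\|\hat\theta_k\|\to\infty$ and $\hat\theta_k/\|\hat\theta_k\|\to v$. For each row, either the limiting $z_i^\top v$ is zero or the fitted values diverge. In the second case $D_{ii}\to0$, because $\ell''(y_i,\cdot)$ is integrable and Lipschitz. Thus $D_kZ_kv\to0$, contradicting $T(\omega_k)\ge t_0$.

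So the minimizers are bounded. Any limit point minimizes the objective at $\omega$ and has a positive definite loss Hessian. It is therefore the unique minimizer, and $T(\omega)\ge t_0$. ∎

### A.2 Proof of Lemma 2

We work on $\{T>1/2\}$. Write $\beta=\|b\|$, $f=Gb$ and $r_1=-\ell'(y_1,z_1^\top\hat\theta)$. By (2),
$$\begin{gathered}\sigma_{\min}([DZ\ \psi])\gtrsim\sqrt n,\qquad \|Z\|_2\lesssim\sqrt n,\qquad\|\psi\|\asymp\sqrt n,\qquad \beta\asymp\gamma,\\ \|z_i\|\lesssim\sqrt m,\qquad\|f\|\lesssim\sqrt m,\qquad|f_1|\lesssim\gamma\sqrt m.\end{gathered}\tag{8}$$
In a direction $H\in\mathbb R^{n\times m}$,
$$\partial_H\mathcal S=(0,H^\top\psi)-Z^\top DHb.\tag{9}$$
Lemma 1 gives $\|\nabla\hat\theta\|_2\lesssim n^{-1/2}$. The derivative of the $i$th fitted value is $(Hb)_i+z_i^\top\partial_H\hat\theta$, and that of $f_i$ is $(Hb)_i+g_i^\top\partial_Hb$. Hence, for every $i$,
$$\|\nabla\psi_i\|,\ \ \|\nabla D_{ii}\|,\ \ \|\nabla f_i\|,\ \ \|\nabla r_1\|\ \lesssim\ \gamma.\tag{10}$$

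**Step 1: construction.** Define
$$M=[DX\ \ \ \psi-Df],\qquad v=r_1(x_1,-f_1),\qquad\zeta=(M^\top M)^{-1}v,\qquad u=M\zeta.$$
By (8), $\sigma_{\min}(M)\ge Tw-\|f\|\ge(1-C\gamma)Tw$. So $u$ is well defined, and $\|u\|\lesssim R\gamma$. The equation $M^\top u=v$ reads
$$X^\top Du=r_1x_1,\qquad u^\top\psi=u^\top Df-r_1f_1.\tag{11}$$
Let $e_1$ be the first coordinate vector, $\phi=r_1e_1-Du$ and $k=G^\top\phi$. Let $P_b^\perp$ project orthogonally to $b$. Set
$$V=V_1+V_2,\qquad V_1=\frac{ub^\top}{\beta^2},\qquad V_2=-\frac{\psi\,(P_b^\perp k)^\top}{\|\psi\|^2}.$$
Finally, let $\tilde V=\vartheta(T)V$, extended by zero. Here $\vartheta$ is zero below $1-\eta$, one above $1$, and linear in between.

**Step 2: size.** We have $\|\phi\|\lesssim R$ and $\|k\|\le R\|g_1\|+\|G\|_2\|u\|\lesssim R\sqrt m$. Therefore $\|V_2\|_F\lesssim R\gamma$. On $\{T\ge1-\eta\}$,
$$\|V_1\|_F=\frac{\|u\|}\beta\le\frac{R(B+|f_1|)}{(1-C\gamma)(1-\eta)^2w\beta_0}\le\frac{(1+C\gamma)\kappa\mu}{(1-\eta)^2(1+5\eta)}+CR\gamma,$$
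by (3). Since $(1-\eta)^2(1+5\eta)\ge1+2\eta\ge(1-\eta)^{-1}$, part 2 follows from (6). We also record that $\|V\|_F\lesssim\min(R,\mu)$ on this set, to which we restrict from now on.

**Step 3: the output does not move.** Differentiate in the direction $(1,V)$ with $\theta$ fixed. Since $Vb=u$, the derivative of $\psi$ is $\phi$. By (11), the first block of $\partial\mathcal S$ is $X^\top\phi=0$. The second block is
$$V^\top\psi+k=\frac b{\beta^2}\big(u^\top\psi+b^\top k\big)=\frac b{\beta^2}\big(u^\top\psi+r_1f_1-f^\top Du\big)=0.$$
By Lemma 1, $\hat\theta$ has derivative zero, and hence so does $\hat\theta^u$.

Along this direction, the derivatives of the two matrices in (2) have operator norm at most a constant times
$$\|z_1\|+\|u\|\|Z\|_2+\|V\|_F+\|\phi\|\lesssim R\sqrt m.$$
Also, $\beta$ is stationary, and $\max_i\|g_i\|$ changes at rate at most $\|V\|_F$. Almost everywhere, the derivative of $T$ is that of an entry attaining the minimum. Thus $|\dot T|\lesssim R\gamma+\mu/\sqrt m$ on $\{1<T<2\}$, which proves part 1.

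**Step 4: the derivative of $u$.** Let $\Pi$ project onto the range of $M$. Differentiating $u=M\zeta$ and $M^\top u=v$ gives
$$\partial u=(I-\Pi)(\partial M)\zeta+M(M^\top M)^{-1}\{\partial v-(\partial M)^\top u\}.$$
We bound each term in Frobenius norm, as a linear map of the direction $H$. Write $\zeta=(\zeta_X,\zeta_0)$, and note that $\|\zeta\|\lesssim\|u\|/\sqrt n$. The $i$th entry of $(\partial M)\zeta$ is
$$(\partial D_{ii})(x_i^\top\zeta_X-f_i\zeta_0)+\zeta_0(\partial\psi_i-D_{ii}\partial f_i).$$
By (10), this map has norm $\lesssim\gamma\sqrt n\|\zeta\|\lesssim\gamma\|u\|$. Next,
$$(\partial M)^\top u=[X\ \ {-f}]^\top(\partial D)u+\big(0,\ u^\top(\partial\psi-D\,\partial f)\big)$$
has norm $\lesssim\gamma\sqrt n\|u\|+\gamma\|u\|_1\lesssim\gamma\sqrt n\|u\|$. Lastly, $\|\nabla v\|_F\lesssim R\gamma\sqrt m$. Since $\|M(M^\top M)^{-1}\|_2\lesssim n^{-1/2}$, we conclude that
$$\|\nabla u\|_F\lesssim R\gamma^2.\tag{12}$$

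**Step 5: the small terms of $J$.** By (10) and (12), $\|\nabla\phi\|_F\lesssim R\gamma$. The map $H\mapsto H^\top\phi$ has Frobenius norm $\sqrt m\|\phi\|$. Hence $\|\nabla k\|_F\lesssim R\sqrt m$. We also have
$$\|\nabla(b/\beta)\|_F\le\frac{\sqrt m\,\|\nabla b\|_2}{\beta}\lesssim1,\qquad\big\|\nabla(\psi/\|\psi\|^2)\big\|_F\lesssim\frac\gamma{\sqrt n}.$$
The product rule now gives $\|\nabla V_2\|_F\lesssim R\gamma$. By (12), the term of $\nabla V_1$ that differentiates $u$ satisfies the same bound.

It remains to treat the cutoff. In a unit direction $H$, the two matrices in (2) change at rate $\lesssim\gamma\sqrt n$, by (10). The rates for $\beta$ and $\max_i\|g_i\|$ are $\lesssim n^{-1/2}$ and at most $1$. Hence $\|\nabla T\|\lesssim\gamma+m^{-1/2}$ on $\{T<2\}$. The cutoff therefore contributes a term of Frobenius norm $\lesssim\min(R,\mu)(\gamma+m^{-1/2})\le\nu$.

We have shown that
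$$J=\vartheta(T)\,\mathcal B\mathcal A+\mathcal E,\qquad\|\mathcal E\|_F\lesssim\nu,\tag{13}$$
where $\mathcal AH=\partial_H(b/\beta^2)\in\mathbb R^m$ and $\mathcal Bo=uo^\top$ for $o\in\mathbb R^m$.

**Step 6: the main term of $J$.** The derivative of $b\mapsto b/\|b\|^2$ is $\beta^{-2}$ times a reflection. Consequently,
$$\|\mathcal B\mathcal A\|_2\lesssim\frac{\|u\|}{\beta^2\sqrt n}\lesssim\frac\mu{\sqrt m}.$$
This map has rank at most $m$, so $\|\mathcal B\mathcal A\|_F\lesssim\mu$.

The product in the other order is much smaller. By (8) and (11), $|u^\top\psi|\lesssim R\gamma\sqrt m$. For $H=uo^\top$ with $\|o\|=1$, equation (9) then gives
$$\|\partial_H\mathcal S\|\le|u^\top\psi|+\|Z\|_2\|u\|\beta\lesssim R\gamma\sqrt m.$$
By Lemma 1, $\|\mathcal A\mathcal B\|_2\lesssim R\gamma\sqrt m/(n\beta^2)\lesssim R\gamma/\sqrt m$. Since $\mathcal A\mathcal B$ is an $m\times m$ matrix,
$$|{\rm tr}(\mathcal B\mathcal A)^2|=|{\rm tr}(\mathcal A\mathcal B)^2|\lesssim\nu^2.$$
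Together with (13), Cauchy–Schwarz and $\nu\le\mu$, this proves part 3.

Finally, continuity of $T$ makes $\tilde V$ locally Lipschitz everywhere. Its Jacobian is bounded, so it is Lipschitz in $G$. ∎

### A.3 Proof of Lemma 3

The map $x\mapsto x+tV(x)$ is a bi-Lipschitz bijection. Changing variables and using the Hessian bound gives
$$1=\int e^{-U(x+tV)}\det(I+tJ)\,dx\ \ge\ \mathbb E\exp\Big\{-t\langle\nabla U,V\rangle-\frac{t^2\|V\|^2}{2\kappa^2}+\log\det(I+tJ)\Big\}.$$
For $j\ge2$ we have $|{\rm tr}\,J^j|\le\|J\|_2^{j-2}\|J\|_F^2$. The logarithmic series therefore yields
$$\log\det(I+tJ)\ge t\,{\rm tr}\,J-\tfrac{t^2}2|{\rm tr}\,J^2|-|t|^3\|J\|_2\|J\|_F^2.$$
Replacing $t$ by $-t$ proves the first claim.

Applied to constant fields, this claim shows that $\mathbb E\|\nabla U\|<\infty$. Thus $FVe^{-U}$ and its weak derivatives are integrable. Its divergence integrates to zero, which is the second claim. ∎

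## B Proof of Theorem 3

Constants now depend only on $(K_0,\tau,\eta)$, and $\gamma$ is made small by enlarging $C_0$. Put $\theta_*=(\theta_0,0)$ and $B=(1+\eta)\sqrt{K_0p}$.

We use the standard fact that a $j\times k$ standard Gaussian matrix $A$ satisfies
$$\sqrt j-\sqrt k-t\le\sigma_{\min}(A)\le\|A\|_2\le\sqrt j+\sqrt k+t$$
with probability at least $1-2e^{-t^2/2}$. Together with union bounds, it shows that with high probability
$$\max_i\|x_i\|\le B,\qquad\max_i\|g_i\|\lesssim\sqrt m,\qquad\|Z^\top Z/n-\Gamma\|_2\lesssim\gamma,\qquad\|Z^\top\xi\|\lesssim n\gamma.\tag{14}$$
Likewise, for each constant $A_1$, all submatrices of $Z$ with at most $A_1m$ rows have squared operator norm $O(m\log(en/m))=O(n\gamma)$. We work on these events and on $\{\|\xi\|_\infty\le R_0\}$.

**Location of the fit.** Consider the ball $\|\theta-\theta_*\|\le A_0\gamma$. At any point in it, only $O(A_0^2m)$ rows have $|z_i^\top(\theta-\theta_*)|>\eta$. All other rows have curvature one. Uniformly on the ball, therefore, the loss Hessian is $n\Gamma+O_{A_0}(n\gamma)$, and it is at least $nI/(2K_0)$ for small $\gamma$.

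The negative gradient at $\theta_*$ is $Z^\top\xi$, and the penalty is $\sqrt2\,\tau n\gamma$-Lipschitz. Choose $A_0$ large and then $\gamma$ small. The objective on the boundary then exceeds its value at the center. So the minimizer is unique and
$$\|\hat\theta-\theta_*\|\lesssim\gamma,\qquad\Big\|\tfrac1nZ^\top\psi-\tfrac1nZ^\top\xi+\Gamma(\hat\theta-\theta_*)\Big\|\lesssim\gamma^2.\tag{15}$$

**Singular values.** We have $\|\psi-\xi\|\lesssim\gamma\sqrt n$ and $\|DZ-Z\|_2\lesssim\sqrt{n\gamma}$. By (14), the Gram matrix of $[Z\ \xi]/\sqrt n$ is ${\rm diag}(\Gamma,1)+O(\gamma)+o_p(1)$. With high probability,
$$\sigma_{\min}([DZ\ \psi])\ge(1-\eta)\sqrt{n/K_0},\qquad\|[Z\ \psi]\|_2\lesssim\sqrt n.$$

**Size of $b$.** We claim that $\|b\|\ge(1-\eta)\rho\gamma$ with high probability, for a constant $\rho\in(0,1]$.

First suppose $\Gamma=I$. The optimality conditions give $\hat\theta={\rm soft}_\lambda(\hat\theta^u)$, where ${\rm soft}_\lambda$ is coordinatewise soft thresholding. By (15),
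$$\|b-{\rm soft}_\lambda(G^\top\xi/n)\|\lesssim\gamma^2.\tag{16}$$
Given $\xi$, the entries of $G^\top\xi/n$ are i.i.d. $\mathcal N(0,\|\xi\|^2/n^2)$. Hence $\|b\|/\gamma=\rho(\tau)+O(\gamma)+o_p(1)$, and the claim holds with $\rho=\rho(\tau)$.

For general $\Gamma$, let $a^\circ$ minimize
$$\tfrac12(a'-\theta_0)^\top\Gamma_{XX}(a'-\theta_0)-a'^\top X^\top\xi/n+\lambda\|a'\|_1$$
over $a'\in\mathbb R^p$. This point depends only on $(X,\xi)$. The first block of (15) and strong convexity give $\|a-a^\circ\|\lesssim\|b\|+\gamma^2$. Since $\|G^\top\psi/n\|_\infty\le\lambda$, the second block gives
$${\rm dist}\Big(G^\top\xi/n-\Gamma_{GX}(a^\circ-\theta_0),\ [-\lambda,\lambda]^m\Big)\lesssim\|b\|+\gamma^2.$$

Given $(X,\xi)$, the vector on the left is Gaussian. With high probability its covariance is at least $I/(2K_0n)$. It is then the sum of a $\mathcal N(0,I/(2K_0n))$ vector and an independent vector. Given the latter, its coordinates independently exceed $\lambda+n^{-1/2}$ in magnitude, each with probability bounded below. The distance is therefore $\gtrsim\gamma$ with high probability, which proves the claim for small $\gamma$.

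**Parts 1 and 2.** Take
$$\kappa=K_0^{-1/2},\qquad w=(1-2\eta)\sqrt{n/K_0},\qquad\beta_0=(1-2\eta)\rho\gamma,$$
and let $K$ be a large constant. The preceding bounds give $T\ge1+\eta$ with high probability. This proves part 2.

The conditional covariance of $g$ given $x$ has eigenvalues in $[K_0^{-1},K_0]$, and its conditional mean has norm $O(B)$ when $\|x\|\le B$. Thus Assumption 1 holds with $\pi_0\le e^{-2m}$ for large $K$. For $\eta\le1/10$,
$$\frac{(1+5\eta)(1+2\eta)(1+\eta)}{(1-2\eta)^2}\le1+21\eta.$$
Since $R\le(1+2\eta)R_0$, condition (5) implies (3) with $C_1=2(1+21\eta)K_0^{3/2}/\rho$.

The first three conditions of (4) hold for large $C_0$. For the last, (5) gives $\epsilon\ge m^{-1/2}$ and $m\ge c^{-2}$, so $\pi_0e^L\le e^{-m}\le1/m\le c\epsilon$. Theorem 2 now proves part 1.

**Part 3.** Let $\theta^{\rm L}$ be the squared-loss Lasso, and let $\theta^{(i)}$ be the same fit with the $i$th summand removed. By (14) and strong convexity, $\max_i\|\theta^{(i)}-\theta_*\|\lesssim\gamma$. Since $z_i$ is independent of $\theta^{(i)}$, with high probability
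$$\max_i|z_i^\top(\theta^{(i)}-\theta_*)|\lesssim\gamma\sqrt{\log n}=o(1).$$
Adding the optimality inequalities for $\theta^{\rm L}$ and $\theta^{(i)}$ gives
$$|y_i-z_i^\top\theta^{\rm L}|\le|y_i-z_i^\top\theta^{(i)}|\le R_0+\eta.$$
All residuals of $\theta^{\rm L}$ thus lie in the quadratic part of $\mathcal H$. So $\theta^{\rm L}$ satisfies the optimality conditions of (1), and the two fits and their debiased versions coincide. ∎

## C Proof of Corollary 1

With high probability the algorithm releases and (15) holds. The number of coordinates of $\hat\theta-\theta_*$ exceeding $\theta_{\min}/4$ in magnitude is then $O(\gamma^2/\theta_{\min}^2)=o(s_0)$. Outside $o(s_0)$ exceptional indices, signals have $W_j\ge\theta_{\min}/2$ and nulls have $|W_j|\le\theta_{\min}/4$.

Hence $\widehat{\rm FDP}(\theta_{\min}/2)\to0$. The smallest $|W_k|\ge\theta_{\min}/2$ has the same value of $\widehat{\rm FDP}$. So every $j$ with $W_j\ge\theta_{\min}/2$ is selected. ∎

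## D Proof of Theorem 4

Fix $\|\theta_0\|\le1$. Let $\bar\xi$ have first entry zero and independent random signs elsewhere. Put $\bar y=X\theta_0+\bar\xi$, $\xi^\pm=\bar\xi\pm R_0e_1$ and $y^\pm=\bar y\pm R_0e_1$. The data sets $(X,y^\pm)$ are neighbors, and both satisfy Assumption 3.

Let $a^u$ be the first $p$ coordinates of $\hat\theta^u$. An observer who knows $(X,\bar y)$ can compute
$$Q=x_1^\top\big\{n(a^u-a)-X^\top(\bar y-Xa)\big\}.$$
For the ordinary knockoff Lasso,
$$Q=\pm R_0\|x_1\|^2-(Xx_1)^\top Gb.\tag{17}$$
The privacy inequality holds conditionally on $(X,\bar y)$ for every event defined by $Q$. It therefore also holds after averaging.

**Part 1.** We have $\|x_1\|^2/p\to1$ and $\|Xx_1\|^2/(np)\to1$ in probability. Put
$$u=\frac{Xx_1}{\|Xx_1\|},\qquad g=G^\top u,\qquad b^\circ={\rm soft}_\lambda\big(G^\top(I-uu^\top)\xi^\pm/n\big).$$
Given the data, $g$ is standard Gaussian and independent of $b^\circ$.

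By (14), $|u^\top\xi^\pm|\lesssim\sqrt m$. Since $m\log n=o(n)$, Appendix B shows that (16) applies to the ordinary Lasso. It follows that $\|b-b^\circ\|=O_p(\gamma^2)$ and $\|b^\circ\|/\gamma\to\rho(\tau)$ in probability. Therefore
$$\frac{g^\top b}{\gamma}=\frac{g^\top b^\circ}\gamma+O_p\Big(\frac m{\sqrt n}\Big)\ \Rightarrow\ \mathcal N(0,\rho(\tau)^2).$$
By (17), $Q/(\rho(\tau)\sqrt{pm})\Rightarrow\mathcal N(\pm\mu_*/2,1)$. Apply the privacy inequality to the event that this ratio exceeds $\epsilon/\mu_*$, and take limits.

**Part 2.** Let $r^\circ$ be the residual of the Lasso on $X$ alone. It is independent of $G$, and $\|r^\circ\|^2\le\|y^\pm\|^2\le2.1n$ with high probability. A Gaussian union bound gives, with high probability,
$$\|G^\top r^\circ\|_\infty\le2\sqrt{2.1\,n\log m}\le n\lambda.$$
That fit, padded with zeros, then solves the augmented Lasso. The solution is unique because $Z$ has full column rank, so $b=0$.

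By (17), the event $\{Q>0\}$ has probability tending to one under $y^+$ and to zero under $y^-$. This violates $(\epsilon,\delta)$-differential privacy. ∎
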